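# Minimax rates, up to logarithms, for the coefficients of a prescriptive index with many covariates

Claude

*Autonomous unpublished manuscript*

**Summary.** In a monotonic index model, the benefit of treatment is an unknown non-decreasing function of a linear score, the prescriptive index. We study inference on one of its $p$ coefficients, without sparsity, when responses are recorded for $n$ subjects, covariates and treatments are recorded for $N\geqslant n$ subjects, and $p\leqslant n^{1-\epsilon}$. We assume bounded responses, sub-Gaussian covariates, one covariate with a bounded conditional density, overlap around a known interval on which the link rises, and either a known propensity score or a parametric baseline mean. The minimax error is then $n^{-1/2}+p/(nN)^{1/2}$, with the second term determined up to logarithmic factors. Up to such factors, $n^{1/2}$-consistent estimation is therefore possible if and only if $N$ is at least of order $p^2$. The upper bound needs no smoothness of the link, covariate density or propensity score. Our estimator is asymptotically normal if $p^2\log^3(n)/N\to0$ and the error variance is bounded below, but it is not computationally efficient. We also prove lower bounds for the optimal threshold and the optimal value that hold however large $N$ is.

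*Keywords:* Balancing weights; Concordance; Minimax rate; Monotonic index model; Optimal treatment regime; Semi-supervised inference

## 1. Introduction

An investigator who estimates an individualized treatment regime usually also wants to know which patient characteristics determine who benefits, and by how much. Direct maximization of an estimated value function (Zhang *et al.*, 2012) is poorly suited to this question, since the resulting coefficients converge slowly and have non-normal limits. Fan *et al.* (2017) proposed concordance-assisted learning (CAL), which first ranks patients by a linear prescriptive index and then chooses a threshold. For a fixed number of covariates, and under differentiability conditions, they obtained $n^{1/2}$-consistent and asymptotically normal coefficients without modelling the link between index and benefit. We ask how many covariates such inference can accommodate, by any method.

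Existing results give partial answers. CAL is a rank estimator of the type studied by Sherman (1993) and Cavanagh and Sherman (1998). Fan *et al.* (2020) proved normality of rank estimators in increasing dimension, under smoothness conditions and a growth condition that entails $p^5/n\to0$. Liang *et al.* (2018) studied estimation by CAL under sparsity. Coordinatewise inference in high dimensional index models is available for Gaussian or elliptical covariates (Eftekhari *et al.*, 2021; Sawaya *et al.*, 2024), which excludes the discrete covariates that are common in clinical data. For smooth parametric estimating equations, a bias of order $p/n$ invalidates the usual intervals beyond $p\approx n^{1/2}$, and the jackknife extends the range to $p\approx n^{2/3}$ (Lin *et al.*, 2024). For general functionals, approaching $p\approx n$ requires more and more derivatives (Koltchinskii and Zhilova, 2021).

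A second line of work concerns unlabelled subjects, whose responses are not recorded. Peng *et al.* (2026) used them to reduce the variance of CAL in fixed dimension. In sparse linear regression, knowledge of the covariate distribution can shorten confidence intervals by an order of magnitude (Cai and Guo, 2017; Javanmard and Montanari, 2018). It cannot do so in a linear model with $p=o(n)$, where least squares already estimates each coefficient at rate $n^{-1/2}$.

In this work we show that, under the conditions of Section 2.1 and for $p\leqslant n^{1-\epsilon}$, the minimax error for one coefficient of the prescriptive index lies between constant multiples of

$$
\frac1{n^{1/2}}+\frac{p}{\{nN\log(n)\}^{1/2}}\qquad\text{and}\qquad\frac1{n^{1/2}}+\frac{p\log^{3/2}(n)}{(nN)^{1/2}},
$$

where $N$ counts labelled and unlabelled subjects together. Ignoring logarithms, this has three consequences. First, without unlabelled subjects, Wald intervals of length $n^{-1/2}$ exist up to $p\approx n^{1/2}$ (given error variances bounded below), even if the link and the covariate density are discontinuous. Second, no bias correction can go further, in contrast with smooth parametric models. Third, about $p^2$ unlabelled subjects are necessary and sufficient to remove this barrier, although the model places no link between the covariate distribution and the coefficients. The third conclusion does not extend to the threshold or the value of the optimal regime.

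Section 2 gives the conditions, the estimator and its properties. Section 3 gives the lower bounds, and Section 4 discusses limitations. The study is theoretical, and all proofs are in Appendix A.

## 2. Estimation method

### 2.1. Notation and conditions

Write $Y$ for the response, $A\in\{0,1\}$ for the treatment and $X=(U,W')'$ for the covariates, where $U$ is scalar and $W\in\mathbb R^p$. Let $\pi(x)=P(A=1|X=x)$, $S=2A-1$ and $Z=(1,W')'$. A prime denotes transposition and a dot differentiation. The monotonic index model is

$$
m(X,A)=E(Y|X,A)=\mu(X)+A\,D(X),\qquad D(X)=Q(T),\qquad T=U+\theta_0'W. \tag{1}
$$

Under consistency and no unmeasured confounding, $D$ is the conditional treatment effect. The scale of the index $T$ is fixed by giving $U$ the coefficient 1.

Of $N$ independent subjects from one population, we observe $(X,A,Y)$ for the first $n$ and $(X,A)$ for the rest. Fix $\epsilon\in(0,\frac12]$ and an integer $K\geqslant2$, both known. Throughout, $1\leqslant p\leqslant n^{1-\epsilon}$ and $N\geqslant n$.

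*Condition 1.* Model (1) holds with $|Y|\leqslant K$ and $\|\theta_0\|\leqslant K$. The link $Q$ is non-decreasing, $|Q|\leqslant K$ and $Q(1)-Q(-1)\geqslant1/K$.

*Condition 2.* $E[\exp\{(v'X)^2/K^2\}]\leqslant2$ for every unit vector $v$. Given $W=w$, the covariate $U$ has a density $f(u|w)\leqslant K$.

*Condition 3.* There is a set $\mathcal W$, not assumed known, such that

(a) the smallest eigenvalue of $E\{ZZ'I(W\in\mathcal W)\}$ is at least $1/K$, and

(b) $f(u|w)\min\{\pi(x),1-\pi(x)\}\geqslant1/K$ whenever $w\in\mathcal W$ and $|u+\theta_0'w|\leqslant3$.

*Condition 4.* One of the following holds, and we know which.

(a) The propensity score is known and $1/K\leqslant\pi\leqslant1-1/K$.

(b) The baseline $\mu$ belongs to a known family $\{\mu_\vartheta\}$, where $\vartheta$ has at most $Kp$ co-ordinates, each ranging over $[-K,K]$. The family satisfies $|\mu_\vartheta|\leqslant K$ and $|\mu_{\vartheta_1}(x)-\mu_{\vartheta_2}(x)|\leqslant K(1+\|x\|)\|\vartheta_1-\vartheta_2\|$.

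Let $\mathcal P$ be the set of laws that satisfy conditions 1–4. Condition 1 allows jumps and flat stretches in the link. The interval $[-1,1]$ stands for any known interval on which the benefit changes. Condition 2 allows all of $W$ to be discrete. Condition 3 asks for overlap only on a bounded range of the index and only in part of the population. For large $K$ it holds, for example, for centred Gaussian covariates with eigenvalues bounded above and below and a logistic propensity score with coefficients of bounded norm. Condition 4 describes the two situations considered by Fan *et al.* (2017). There is no model for $\mu$ in case (a), and none for $\pi$ in case (b).

### 2.2. From concordance to a smooth equation

CAL is based on the concordance function

$$
E[\{D(X_1)-D(X_2)\}\,I(U_1+\theta'W_1>U_2+\theta'W_2)].
$$

Its first-order condition compares subjects with tied indices, who have equal benefit when $\theta=\theta_0$. We make the same comparison after giving the index the same weighting for every value of $W$.

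Fix an infinitely differentiable $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Then

$$
\int D(u,w)\,\psi(u+\theta'w)\,\mathrm du=q\{(\theta-\theta_0)'w\},\qquad q(s)=\int Q(t)\,\psi(t+s)\,\mathrm dt. \tag{2}
$$

The function $q$ is infinitely differentiable however rough $Q$ is. Monotonicity gives $-\dot q(0)=\int\psi\,\mathrm dQ\geqslant1/K$. Regressing the left-hand side of equation (2) on $w$ therefore reveals $\theta-\theta_0$ to first order.

There are two obstacles. The integral involves inverse density weights, as in the special regressor method of Lewbel (2000), and our conditions do not permit uniformly consistent estimation of that density. We use balancing weights instead, in the manner of Athey *et al.* (2018) and Hirshberg and Wager (2021). Also, the curvature of $q$ produces a bias of order $p/n$. We remove it by putting independent estimates into the factors of each term of a Taylor polynomial, a device used by Koltchinskii and Li (2023), and by applying this correction recursively.

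### 2.3. The estimator

It is enough to treat condition 4(b). Under condition 4(a), give every subject a new treatment indicator by tossing a fair coin. Let the new response be $Y\{A-\pi(X)\}/[\pi(X)\{1-\pi(X)\}]$ if the new indicator is 1, and an independent random sign otherwise. The new data have the same $D$ and baseline 0. They satisfy conditions 1–3 and 4(b) with $K^2$ in place of $K$, and they inherit a lower bound $1/K$ on the conditional variance.

Put
$$
J=\lceil3/\epsilon\rceil,\qquad r=\{(p+n^{1/3})\log(n)/n\}^{1/2},\qquad L_1=\lceil n^{1/3}\rceil,\qquad L_2=\lceil n^{3/5}\rceil .
$$
If $N>n^2$, discard unlabelled subjects until $N=n^2$. Take a complete tree of height $J$ in which each internal node has $J$ children. Divide the subjects into a pilot fold and one fold for each internal node. Each fold has $N_1\asymp N$ subjects, of whom $n_1\asymp n$ are labelled. Within a fold, $\mathbb P$ denotes the average over all subjects and $\mathbb P_{\rm L}$ the average over labelled subjects.

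*Step 1: pilot fit.* Let $\mathcal F_L$ be the finite set of functions $\mu_\vartheta(x)+a\,\tilde Q(u+\theta'w)$ such that

(a) the co-ordinates of $\vartheta$ and $\theta$ lie in $n^{-4}\mathbb Z\cap[-K,K]$, and

(b) $\tilde Q$ is a non-decreasing right-continuous step function with values in $L^{-1}\mathbb Z\cap[-K,K]$ and jumps in $n^{-2}\mathbb Z\cap[-n^2,n^2]$.

Let $\bar m(x,a)=\bar\mu(x)+a\bar D(x)$, with $\bar D(x)=\bar Q(u+\bar\theta'w)$, be a least squares fit over $\mathcal F_{L_1}$ in the pilot fold. This is a discretized analogue of the estimator of Balabdaoui *et al.* (2019). Define
$$
\bar T=U+\bar\theta'W,\qquad\bar\alpha=\int\bar Q\psi,\qquad\bar\kappa=-\int\bar Q\dot\psi .
$$
Let $\mathcal G$ consist of the differences $g=m_1-\bar m$, with $m_1\in\mathcal F_{L_2}$, for which $\mathbb P_{\rm L}(g^2)\leqslant C_0r^2$ in the pilot fold. Here $C_0$ is a sufficiently large constant depending on $K$ and $\epsilon$.

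*Step 2: weights.* Let $\Gamma=(n^{-2}\mathbb Z\cap[-1,1])^{p+1}$, and let $[s]$ denote $s$ truncated to $[-1,1]$. For $\gamma_1,\ldots,\gamma_J\in\Gamma$ and $z=(1,w')'$, define

$$
\phi(u,w)=\sum_{k=0}^J\frac{\psi^{(k)}(u+\bar\theta'w)}{k!}\prod_{j=1}^k[\gamma_j'z]. \tag{3}
$$

Let $\Phi$ be the set of these functions. In each remaining fold, attach weights $\nu_i\in[0,1]$ and $\omega_i\in[0,K]$ to subject $i$, and define the imbalance

$$
\mathcal I(\phi,g)=\mathbb P\Big(Z\Big[\omega S\,\phi(X)\,g(X,A)-\nu\int\phi(u,W)\{g(u,W,1)-g(u,W,0)\}\,\mathrm du\Big]\Big).
$$

Choose the weights to minimize $\max_{\phi\in\Phi,\,g\in\mathcal G}\|\mathcal I(\phi,g)\|$ subject to

$$
\lambda_{\min}\{\mathbb P(\nu ZZ')\}\geqslant\frac1{2K},\qquad\lambda_{\min}[\mathbb P\{\omega I(|\bar T|\leqslant1)ZZ'\}]\geqslant\frac1{2K}. \tag{4}
$$

This problem is convex, and we take its solution of least Euclidean norm. The weights do not depend on the responses in the fold or on which subjects are labelled. The role of $\nu$ is to find a part of the population in which there is overlap.

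*Step 3: recursive correction.* Each leaf returns $0\in\Gamma$. An internal node receives $\gamma_1,\ldots,\gamma_J$ from its children and forms $\phi$ by equation (3). From its own fold it computes $H=\bar\kappa\,\mathbb P(\nu ZZ')$ and

$$
\hat G=\mathbb P_{\rm L}[\omega S\,\phi(X)Z\{Y-\bar m(X,A)\}]+\mathbb P\Big[\nu Z\Big\{\int\phi(u,W)\bar D(u,W)\,\mathrm du-\bar\alpha\Big\}\Big].
$$

It returns a point of $\Gamma$ nearest to $\gamma_1+H^{-1}\hat G$, or 0 if any of these quantities is undefined.

The estimator $\hat\theta$ is $\bar\theta$ plus the last $p$ co-ordinates of the output of the root. For a unit vector $v\in\mathbb R^p$, the standard error $\hat\sigma_v$ is computed at the root from

$$
\hat\sigma_v^2=n_1^{-1}\,\mathbb P_{\rm L}[R^2\{Y-\bar m(X,A)\}^2],\qquad R_i=\omega_iS_i\,\phi(X_i)\,(0,v')H^{-1}Z_i .
$$

### 2.4. Asymptotic properties

*Theorem 1.* Suppose that conditions 1–4 hold, $p\leqslant n^{1-\epsilon}$ and $N\geqslant n$. As $n\to\infty$, the following statements hold uniformly over the law and the deterministic unit vector $v$.

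(a) $v'(\hat\theta-\theta_0)=O_p\{n^{-1/2}+p\log^{3/2}(n)/(nN)^{1/2}\}$.

(b) If also $\operatorname{var}(Y|X,A)\geqslant1/K$ and $p^2\log^3(n)/N\to0$, then $\hat\sigma_v=O_p(n^{-1/2})$ and $v'(\hat\theta-\theta_0)/\hat\sigma_v\to N(0,1)$ in distribution.

With $N=n$, part (b) gives valid Wald intervals when $p=o\{n^{1/2}/\log^{3/2}(n)\}$. With $N=n^2$, it gives them throughout the range $p\leqslant n^{1-\epsilon}$.

## 3. Lower bounds

In this section $K$ exceeds an absolute constant. We take $\pi=\frac12$ under condition 4(a), and we suppose that the family contains the zero function under condition 4(b). The constant $c>0$ is absolute.

### 3.1. Coefficients of the index

Let $\theta_{01}$ be the first co-ordinate of $\theta_0$.

*Theorem 2.* For all large $n$, all $p\leqslant n^{1-\epsilon}$ and all $N\geqslant n$, the following statements hold.

(a) Every estimator $\tilde\theta_1$ satisfies
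$$
\sup_{P\in\mathcal P}P\Big(|\tilde\theta_1-\theta_{01}|\geqslant c\Big[\frac1{n^{1/2}}+\frac p{\{nN\log(n)\}^{1/2}}\Big]\Big)\geqslant\frac13 .
$$

(b) Suppose that $N\leqslant p^2$ and that an interval covers $\theta_{01}$ with probability at least 0.95 under every law in $\mathcal P$. Then its length is at least $cp/\{nN\log(n)\}^{1/2}$ with probability at least 0.8 under some law in $\mathcal P$ that has $Q=\frac12\tanh$ and independent covariates, one a random sign and the others standard normal.

Hence uniform $n^{1/2}$-consistency is impossible when $N=o\{p^2/\log(n)\}$. Part (b) shows that uniformly valid intervals must then be long even when the true law is very regular.

The proof adds an oscillation of amplitude about $(p/n)^{1/2}$ to the link, and an oscillation of amplitude about $(p/N)^{1/2}$, in phase with it, to the covariate density. Neither can be detected, because the direction of the index is not known to within a wavelength. Their product does not average to 0, and it imitates a change of order $p/(nN)^{1/2}$ in one coefficient. Unlabelled subjects help because they limit the second amplitude.

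Correlated perturbations of two nuisance functions are familiar from Robins *et al.* (2009). Periodic functions of a hidden direction appear in computational lower bounds (Song *et al.*, 2021), whereas our bound applies to all estimators.

### 3.2. Threshold and value

Let $\mathcal P_0$ consist of the laws in $\mathcal P$ whose link is continuous and strictly increasing and has a zero $c^{\rm opt}$. The optimal regime is then $I(T\geqslant c^{\rm opt})$, and its value is $V^{\rm opt}=E[\mu(X)+\max\{D(X),0\}]$.

*Theorem 3.* For all large $n$, all $p$ with $200\log(n)\leqslant p\leqslant n^{1-\epsilon}$ and all $N\geqslant n$, any estimators $\tilde c$ and $\tilde V$ satisfy
$$
\sup_{P\in\mathcal P_0}P\Big[|\tilde c-c^{\rm opt}|\geqslant c\Big\{\frac p{n\log(n)}\Big\}^{1/2}\Big]\geqslant\frac13,\qquad\sup_{P\in\mathcal P_0}P\Big\{|\tilde V-V^{\rm opt}|\geqslant\frac{cp}{n\log(n)}\Big\}\geqslant\frac13 .
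$$
These bounds remain true if the distribution of $(X,A)$ is known.

In fixed dimension, Fan *et al.* (2017) obtained the rates $n^{-1/3}$ for the threshold and $n^{-1/2}$ for the value. By theorem 3, these cannot hold uniformly once $p$ is of larger order than $n^{1/3}\log(n)$ and $n^{1/2}\log(n)$ respectively. Of the three quantities that they estimated, only the coefficients can be restored to their classical rate by unlabelled subjects throughout $p\leqslant n^{1-\epsilon}$.

## 4. Discussion

Under conditions 1–4 and for $p\leqslant n^{1-\epsilon}$, the number of covariates that a prescriptive index can have while retaining $n^{1/2}$-consistent coefficients is about the square root of the number of subjects whose covariates and treatments are recorded. In a randomized trial, covariates alone suffice for the additional subjects. A registry drawn from the trial population can thus improve the rate of estimation, and not only the variance.

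The results have several limitations. The second terms in theorems 1 and 2 differ by a factor $\log^2(n)$, and we do not claim that theorem 3 is sharp. The estimator searches over exponentially large sets, and its number of folds grows rapidly as $\epsilon$ decreases. It establishes what is statistically possible and is not intended for routine use. It also requires knowing which part of condition 4 holds, so it is not doubly robust. We do not know whether the rate can be attained in polynomial time under our conditions.

## Appendix A

Throughout, $n$ is large. In Appendix A.1, the positive constants $c$ and $C$ depend only on $K$, $\epsilon$ and $\psi$, and all probability statements are uniform over the law, $p$, $N$ and deterministic unit vectors. We write $\|\cdot\|_2$ for the $L_2(P)$-norm and $\|\cdot\|$ for the Euclidean or operator norm.

We use Bernstein's inequality (Boucheron *et al.*, 2013, theorem 2.10). If $E|\xi|^k\leqslant k!\,\sigma^2M^{k-2}/2$ for all integers $k\geqslant2$, then the mean of $l$ independent copies of $\xi$ is within $\sigma(2x/l)^{1/2}+Mx/l$ of $E(\xi)$ with probability at least $1-2e^{-x}$. Applying this on a $\frac14$-net of the unit sphere, with at most $9^{p+1}$ points, gives

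$$
\|\mathbb P(gZZ')-E(gZZ')\|=O_p\{(p/N)^{1/2}\}=o_p(1) \tag{5}
$$

for any fixed function $g(X,A)$ with $|g|\leqslant C$. In particular, $\|\mathbb P(ZZ')\|\leqslant C$ with probability tending to 1.

### A.1. Proof of theorem 1

We may assume condition 4(b). We may also assume $N\leqslant n^2$, since $p^2\log^3(n)/n^2\to0$. Put
$$
h_0=\theta_0-\bar\theta,\qquad\tau=r\log^{1/2}(n),\qquad\eta=p\log^{3/2}(n)/(nN)^{1/2}+n^{-0.51}.
$$
Then $\tau^J\leqslant1/n$ and $\eta\leqslant Cr$.

Counting grid points gives $\log|\mathcal F_L|\leqslant C(p+L)\log(n)$. Thus $\mathcal F_{L_1}$ and $\Phi$ each have at most $\exp(Cnr^2)$ members. By rounding the values of its link, every member of $\mathcal F_{L_2}$ is uniformly within $1/L_1\leqslant r$ of a member of $\mathcal F_{L_1}$.

Obtain $m^\dagger\in\mathcal F_{L_2}$, with contrast $D^\dagger$, by rounding the true $\vartheta$ and $\theta_0$, and the argument and value of $Q$, to their grids. If $\|w\|\leqslant n$ and $t=u+\theta_0'w$ satisfies $|t|\leqslant n^2-1$, then

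$$
|D(x)-D^\dagger(x)|\leqslant L_2^{-1}+\{Q(t+2n^{-2})-Q(t-2n^{-2})\}. \tag{6}
$$

The term in braces is at most $2K$, and its integral over $t$ is at most $8Kn^{-2}$. The error in the baseline is at most $Cn^{-2}$ when $\|x\|\leqslant n$. By condition 2, $T$ has a density bounded by $K$ and $P(\|X\|>n)\leqslant Ce^{-cn}$. Hence $\|m-m^\dagger\|_2\leqslant Cn^{-3/5}$.

*Lemma 1.* With probability tending to 1,

(a) $\|\bar m-m\|_2\leqslant Cr$, $m^\dagger-\bar m\in\mathcal G$ and $\max_{g\in\mathcal G}\|g\|_2\leqslant Cr$, and

(b) $\|h_0\|+|\bar\alpha-q(0)|+|\bar\kappa+\dot q(0)|\leqslant Cr$.

*Proof.* For $m_1,m_2\in\mathcal F_{L_1}$, consider the variables $(Y-m_1)^2-(Y-m)^2$ and $(m_1-m_2)^2$. Their means are $\|m_1-m\|_2^2$ and $\|m_1-m_2\|_2^2$. Each is bounded and has variance at most $C$ times its mean. By Bernstein's inequality and a union bound, with probability tending to 1 every such variable $\xi$ satisfies
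$$
|\mathbb P_{\rm L}(\xi)-E(\xi)|\leqslant\tfrac12E(\xi)+Cr^2 .
$$
Some member of $\mathcal F_{L_1}$ is within $Cr$ of $m$, so the first family of inequalities gives $\|\bar m-m\|_2\leqslant Cr$. The second family, together with the uniform approximation of $\mathcal F_{L_2}$ by $\mathcal F_{L_1}$, gives the rest of part (a) if $C_0$ is large enough.

For part (b), let $\Lambda(w)=\int_{-3}^3|\bar Q(t-h_0'w)-Q(t)|\,\mathrm dt$. Condition 3(b), applied in both treatment groups, gives
$$
E\{I(W\in\mathcal W)\Lambda(W)^2\}\leqslant C\|\bar m-m\|_2^2\leqslant Cr^2 .
$$
Take $w_1,w_2$ with $h_0'w_1\leqslant h_0'w_2$, and let $s=\min\{h_0'(w_2-w_1),1\}$. Since $\bar Q(t+s-h_0'w_2)\leqslant\bar Q(t-h_0'w_1)$,
$$
\Lambda(w_1)+\Lambda(w_2)\geqslant\int_{-2}^1\{Q(t+s)-Q(t)\}\,\mathrm dt\geqslant s\{Q(1)-Q(-1)\}\geqslant s/K .
$$
Therefore, for independent copies $W_1$ and $W_2$,
$$
E[I(W_1,W_2\in\mathcal W)\min\{|h_0'(W_1-W_2)|,1\}^2]\leqslant Cr^2 .
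$$
For a unit vector $v$, the variable $I(W_1,W_2\in\mathcal W)|v'(W_1-W_2)|$ has second moment at least $K^{-2}$ by condition 3(a), and fourth moment at most $C$. By the Paley–Zygmund inequality, it exceeds $c$ with probability at least $c$. Taking $v$ parallel to $h_0$ gives $\|h_0\|\leqslant Cr$.

Since $P(W\in\mathcal W)\geqslant1/K$, some $w$ has $\Lambda(w)+|h_0'w|\leqslant Cr$. For this $w$,
$$
\int_{-2}^2|\bar Q-Q|\leqslant\Lambda(w)+2K|h_0'w|\leqslant Cr,
$$
which gives the bounds for $\bar\alpha$ and $\bar\kappa$. ∎

From now on, condition on a pilot fold for which the conclusions of lemma 1 hold. Then $1/(2K)\leqslant\bar\kappa\leqslant2K$. Write $g_0=m-\bar m$.

*Lemma 2.* In each fold, constraints (4) are feasible with probability tending to 1, and the chosen weights satisfy $\max_{\phi\in\Phi}\|\mathcal I(\phi,g_0)\|=O_p(\eta)$.

*Proof.* Consider the weights
$$
\nu^*=I(W\in\mathcal W,\ |h_0'W|\leqslant1),\qquad\omega^*=\frac{\nu^*I(|\bar T|\leqslant2)}{f(U|W)\,[A\pi(X)+(1-A)\{1-\pi(X)\}]}.
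$$
Condition 3(b) gives $\omega^*\leqslant K$. We have $\lambda_{\min}\{E(\nu^*ZZ')\}\geqslant1/K-o(1)$ and $E\{\omega^*I(|\bar T|\leqslant1)|W\}=4\nu^*$. By equation (5), these weights are feasible with probability tending to 1.

Their imbalance is $\mathbb P(Z\zeta)$, where
$$
\zeta=\omega^*S\phi g-E(\omega^*S\phi g\,|\,W).
$$
Thus $E(Z\zeta)=0$, $|\zeta|\leqslant C\sup|g|$ and $\|\zeta\|_2\leqslant C\|g\|_2$. Split each $g\in\mathcal G$ as $g_1+g_2$, where $g_1\in\mathcal F_{L_1}-\bar m$, $\|g_1\|_2\leqslant Cr$ and $\sup|g_2|\leqslant n^{-1/3}$.

For $g_1$ and a unit vector $v$, separate the cases in which $|v'Z|$ is below and above a large multiple of $\log^{1/2}(n)$. For $k\geqslant2$ this gives
$$
E|v'Z\zeta|^k\leqslant\{C\log^{1/2}(n)\}^kr^2+C^kk!/n\leqslant k!\,\{C\log^{1/2}(n)\}^kr^2 .
$$
Apply Bernstein's inequality with $x=Cnr^2$, and take a union bound over $\phi$, $g_1$ and a net of $v$. With probability tending to 1, all these imbalances are at most
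$$
C\log^{1/2}(n)\,r^2\{(n/N)^{1/2}+n/N\}\leqslant C\eta .
$$
For $g_2$ we can take $\sigma$ and $M$ of order $n^{-1/3}$ and $x=C(p+n^{3/5})\log(n)$, which is at most $N$. The resulting bound is
$$
Cn^{-1/3}\{(p+n^{3/5})\log(n)/N\}^{1/2}\leqslant Cr^2(n/N)^{1/2}+Cn^{-8/15}\log^{1/2}(n)\leqslant C\eta .
$$

The chosen weights do at least as well as $(\nu^*,\omega^*)$. By lemma 1(a), they satisfy $\max_\phi\|\mathcal I(\phi,m^\dagger-\bar m)\|\leqslant C\eta$ with probability tending to 1. Finally, for any admissible weights, the Cauchy–Schwarz inequality gives
$$
\max_\phi\|\mathcal I(\phi,m-m^\dagger)\|^2\leqslant C\,\|\mathbb P(ZZ')\|\;\mathbb P\Big\{(m-m^\dagger)^2+\Big(\int_{|u+\bar\theta'W|\leqslant2}|D-D^\dagger|\,\mathrm du\Big)^2\Big\}.
$$
This is $O_p(n^{-6/5})$ by inequality (6) and Markov's inequality. ∎

*Error at one node.* The derivatives of $q$ up to order $J+1$ are bounded, and $\dot q(0)\leqslant-1/K$. By lemma 1(b), there is an $s_0$ with $q(s_0)=\bar\alpha$ and $|s_0|\leqslant Cr$. Put $\gamma_0=(s_0,h_0')'$. We show by induction that the error $e=\gamma-\gamma_0$ of the output $\gamma$ of a node at height $l$ satisfies

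$$
\|e\|=O_p(r),\qquad v'e=O_p(n^{-1/2}+\eta+\tau^{l+1}), \tag{7}
$$

uniformly over deterministic unit vectors $v\in\mathbb R^{p+1}$. This holds at the leaves, because $\|\gamma_0\|\leqslant Cr$.

Consider a node at height $l\geqslant1$, and write $e_j=\gamma_j-\gamma_0$ for the errors of its inputs. The inputs are independent of one another and of the fold. Let $x_{ij}=\gamma_j'Z_i$ for $0\leqslant j\leqslant J$. By condition 2 and $N\leqslant n^2$,
$$
\max_{i,j}|x_{ij}|+\max_i|h_0'W_i|=O_p(\tau).
$$
With probability tending to 1, the truncation in equation (3) is therefore inactive for every subject in the fold, and
$$
F_i:=\int\phi(u,W_i)D(u,W_i)\,\mathrm du-\bar\alpha=\sum_{k=0}^J\frac{q^{(k)}(-h_0'W_i)}{k!}\,x_{i1}\cdots x_{ik}-q(s_0).
$$

If every $x_{ij}$ is replaced by $x_{i0}=s_0+h_0'W_i$, Taylor's theorem bounds the right-hand side by $C|x_{i0}|^{J+1}$ in absolute value. Now use the identity
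$$
x_{i1}\cdots x_{ik}-x_{i0}^k=\sum_{j=1}^kx_{i1}\cdots x_{i,j-1}\,x_{i0}^{k-j}\,Z_i'e_j .
$$
Since $\dot q(-h_0'W_i)=-\bar\kappa+O_p(\tau)$ uniformly in $i$, we obtain

$$
F_i=-\bar\kappa Z_i'e_1+\sum_{j=1}^J\rho_{ij}Z_i'e_j+O_p(\tau^{J+1}) \tag{8}
$$

uniformly in $i$. Here $\max_{i,j}|\rho_{ij}|=O_p(\tau)$, and $\rho_{ij}$ depends only on $W_i$ and $\gamma_1,\ldots,\gamma_{j-1}$.

By its definition, $\hat G=\mathbb P(\nu ZF)+\mathcal I(\phi,g_0)+\xi_1+\xi_2$, where
$$
\xi_1=\mathbb P_{\rm L}\{\omega S\phi Z(Y-m)\},\qquad\xi_2=(\mathbb P_{\rm L}-\mathbb P)(\omega S\phi Zg_0).
$$
Constraints (4) give $\|H^{-1}\|\leqslant C$. Lemma 2 and equation (8) then yield

$$
\gamma_1+H^{-1}\hat G-\gamma_0=\sum_{j=1}^JM_je_j+H^{-1}(\xi_1+\xi_2)+O_p(\eta), \tag{9}
$$

where the remainder is bounded in norm and $M_j=H^{-1}\mathbb P(\nu\rho_jZZ')$. We have $\|M_j\|=O_p(\tau)$.

The weights were chosen without reference to the inputs, so $M_j$ is independent of $e_j$. We may therefore condition on $M_j$ and apply the induction hypothesis in the direction $M_j'v$. This gives

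$$
v'M_je_j=O_p\{\tau(n^{-1/2}+\eta+\tau^l)\}. \tag{10}
$$

To bound $\xi_1$ and $\xi_2$, list the subjects of the fold in random order, and condition on their covariates and treatments and on the inputs. This fixes the weights, $\phi$ and $H$. The labelled subjects form a simple random sample of size $n_1$. Conditionally, $\xi_1$ and $\xi_2$ have mean 0, and their covariance matrices are bounded by $Cn_1^{-1}\mathbb P(ZZ')$ and $Cn_1^{-1}\mathbb P(g_0^2ZZ')$ respectively. By equation (5), $\|\mathbb P(g_0^2ZZ')\|\leqslant C\|g_0\|_2+o_p(1)=o_p(1)$. Hence

$$
v'H^{-1}\xi_1=O_p(n^{-1/2}),\qquad v'H^{-1}\xi_2=o_p(n^{-1/2}),\qquad\|H^{-1}(\xi_1+\xi_2)\|=O_p(r). \tag{11}
$$

It follows that $\gamma_1+H^{-1}\hat G$ has norm $O_p(r)$. With probability tending to 1, rounding to $\Gamma$ moves it by at most $1/n$. Equations (9)–(11) thus prove claim (7). The number of nodes is fixed, so the bounds remain uniform.

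At the root, $\hat\theta-\theta_0$ consists of the last $p$ co-ordinates of $e$, and $\tau^J\leqslant1/n$. This proves part (a). For unit $v\in\mathbb R^p$, equations (9)–(11) also give

$$
v'(\hat\theta-\theta_0)=\mathbb P_{\rm L}\{R(Y-m)\}+O_p(\eta)+o_p(n^{-1/2}). \tag{12}
$$

*Normality.* Under the assumptions of part (b), $\eta=o(n^{-1/2})$. Let $\tilde v=H^{-1}(0,v')'$. With probability tending to 1, $c\leqslant\|\tilde v\|\leqslant C$. Since $\phi=1$ where $|\bar T|\leqslant1$, the Cauchy–Schwarz inequality and constraints (4) give, with probability tending to 1,
$$
C\geqslant\mathbb P(R^2)\geqslant\frac{[\mathbb P\{\omega I(|\bar T|\leqslant1)(\tilde v'Z)^2\}]^2}{\mathbb P\{(\tilde v'Z)^2\}}\geqslant c .
$$
Also $\max_iR_i^2\leqslant C\max_i\|Z_i\|^2=O_p\{p\log(n)\}=o_p(n)$. The sampling variance of $\mathbb P_{\rm L}(R^2)$ is at most $n_1^{-1}\mathbb P(R^2)\max_iR_i^2=o_p(1)$. Hence $s_n^2=\mathbb P_{\rm L}\{R^2\operatorname{var}(Y|X,A)\}$ lies in $[c,C]$ with probability tending to 1.

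Now condition also on which subjects are labelled. The errors $Y_i-m(X_i,A_i)$ are independent, centred and bounded. By the Berry–Esseen theorem, the distribution function of $n_1^{1/2}\mathbb P_{\rm L}\{R(Y-m)\}/s_n$ is within $C\max_i|R_i|/n^{1/2}=o_p(1)$ of the standard normal distribution function.

Chebyshev's inequality gives $\mathbb P_{\rm L}\{R^2(Y-m)^2\}=s_n^2+o_p(1)$. Markov's inequality and $\|\mathbb P(g_0^2ZZ')\|=o_p(1)$ give $\mathbb P_{\rm L}(R^2g_0^2)=o_p(1)$. Therefore $n_1\hat\sigma_v^2=s_n^2+o_p(1)$, and part (b) follows from equation (12). ∎

### A.2. Proof of theorem 2

From here on, constants are absolute. In all the laws below, $A$ is a fair coin and the untreated response is an independent random sign, so $\mu=0$. The treated response takes values $y=\pm1$. We reveal it for every labelled subject, which can only make estimation easier.

*Construction.* Put $k=p-1$ and $W=(B,G')'$, with $G\in\mathbb R^k$. Under a reference law $P_*$, let $U$ and $G$ be standard normal, and let $B$ and the treated response be random signs, all independent. For a small constant $c_0$, set
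$$
\delta^2=c_0k/n,\qquad\zeta^2=c_0k/N,\qquad\lambda=\delta/\{4\log^{1/2}(n)\}.
$$
Let $0\leqslant\Delta\leqslant\lambda\zeta$, and let $s(t)=\sin(t/\lambda+t_0)$ for a fixed phase $t_0$. Define
$$
Q_0=\tfrac12\tanh,\qquad Q_1=Q_0+\tfrac12\lambda\dot Q_0s,
$$
$$
\chi(t,b)=\frac{4\{Q_0(t+\Delta b)-Q_0(t)\}}{\lambda\dot Q_0(t)}=\frac4\lambda\,\frac{\tanh(\Delta b)}{1+\tanh(\Delta b)\tanh(t)} .
$$
Since $|\ddot Q_0|\leqslant2\dot Q_0$ and $\lambda\to0$, we have $\dot Q_0/4\leqslant\dot Q_1\leqslant2\dot Q_0$. On the strip $|\operatorname{Im}t|\leqslant\pi/4$ we have $|\tanh(t)|\leqslant1$. Hence $Q_0$, $\dot Q_0$ and $\chi$ are analytic and bounded there, with $|\chi|\leqslant C\zeta$.

For $h\in\{\pm\delta/k^{1/2}\}^k$, write $t=u+h'g$, and let $\bar\chi_h(w)$ be the mean of $\chi(t,b)s(t)$ over a standard normal $u$. Define laws $P_{0h}$ and $P_{1h}$ by their densities with respect to $P_*$:
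$$
\ell_{0h}=1+yQ_0(t+\Delta b),\qquad\ell_{1h}=\{1+\chi(t,b)s(t)-\bar\chi_h(w)\}\{1+yQ_1(t)\}.
$$
The first law has link $Q_0$ and $\theta_0=(\Delta,h')'$. The second has link $Q_1$ and $\theta_0=(0,h')'$. In both, $W$ has its reference distribution, and $f(u|w)$ is within a factor $1\pm C\zeta$ of the standard normal density. Conditions 1–4 therefore hold for an absolute $K$, with $\mathcal W=\{w:|\theta_0'w|\leqslant1\}$.

*Lemma 3.* Suppose that $p\geqslant200\log(n)$ and $N\leqslant n^2$. Draw $h$ uniformly, and then draw all subjects from $P_{0h}$, or all from $P_{1h}$. The two resulting distributions of the data are within total variation distance $C/n$.

*Proof.* The choice of $\chi$ and the identity $2\sin^2(x)=1-\cos(2x)$ give
$$
\ell_{1h}-\ell_{0h}=\Psi_h-\bar\chi_h(w)\{1+yQ_1(t)\},
$$
where
$$
\Psi_h=\big[\chi(t,b)\{1+yQ_0(t)\}+\tfrac12y\lambda\dot Q_0(t)\big]s(t)-y\{Q_0(t+\Delta b)-Q_0(t)\}\cos(2t/\lambda+2t_0).
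$$
Both terms of $\Psi_h$ oscillate, because the non-oscillating terms have cancelled exactly.

Let $F$ be analytic and bounded by 1 on the strip, and let $\xi$ be normal with any mean and variance $\sigma^2$. Shifting the contour of integration by $\pm\mathrm ix$ gives

$$
|E\{F(\xi)e^{\pm\mathrm ij\xi/\lambda}\}|\leqslant\exp\{-x/\lambda+x^2/(2\sigma^2)\},\qquad0\leqslant x\leqslant\pi/4,\quad j=1,2. \tag{13}
$$

With $\sigma=1$ and $x=\pi/4$, this shows that $|\bar\chi_h|\leqslant Ce^{-\pi/(4\lambda)}\leqslant Cn^{-3}$.

Next let $h$ and $\tilde h$ be two points of the cube with $|h'\tilde h|\leqslant\delta^2/2$. Under $P_*$, condition on $U$, $B$, the response and $\tilde h'G$. This fixes $\Psi_{\tilde h}$, whereas $U+h'G$ is normal with variance $\sigma^2\in[3\delta^2/4,\delta^2]$. We may take $x=\sigma^2/\lambda$ in inequality (13), since this tends to 0. Therefore

$$
|E_*(\Psi_h\Psi_{\tilde h})|\leqslant C\exp\{-3\delta^2/(8\lambda^2)\}=Cn^{-6}. \tag{14}
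$$

Now change the subjects from $P_{0h}$ to $P_{1h}$ one at a time. When subject $i$ is changed, the joint law of $h$ and the data $\mathcal D$ on the other subjects stays the same. Whether or not subject $i$ is labelled, the total variation distance for this step is at most

$$
E\big\|E(\ell_{1h}-\ell_{0h}|\mathcal D)\big\|_{L_1(P_*)}\leqslant Cn^{-3}+[E\{E_*(\Psi_h\Psi_{\tilde h})\}]^{1/2}. \tag{15}
$$

Here $\tilde h$ is drawn from the posterior distribution of $h$ given $\mathcal D$, conditionally independently of $h$, and we have used the Cauchy–Schwarz inequality.

It remains to bound the probability of $\mathcal E=\{|h'\tilde h|>\delta^2/2\}$. Let $P_{00}$ have density $1+yQ_0(u+\Delta b)$, which is at least $\frac12$. The $\chi^2$-divergence of $P_{0h}$ or $P_{1h}$ from $P_{00}$ is at most $C\delta^2$ for a labelled subject, and at most $C\zeta^2$ for an unlabelled subject. The likelihood ratio of $\mathcal D$ given $h$, relative to sampling from $P_{00}$, thus has second moment at most
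$$
\exp(Cn\delta^2+CN\zeta^2)=\exp(2Cc_0k)\leqslant e^{k/16},
$$
provided that $c_0$ is small.

If $\mathcal D$ were sampled from $P_{00}$ and $\tilde h$ generated from it by the same rule, then $\tilde h$ would be independent of $h$. Hoeffding's inequality would give $\mathcal E$ probability at most $2e^{-k/8}$. By the Cauchy–Schwarz inequality, its actual probability is at most $2e^{-k/32}\leqslant2n^{-6}$.

Since $\Psi_h$ is bounded, inequality (14) now bounds expression (15) by $Cn^{-3}$. Summing over the $N\leqslant n^2$ steps proves the lemma. ∎

We use the following standard fact. Suppose that two mixtures are within total variation distance $\frac13$, and that a parameter is constant on each, with values $\Delta$ apart. Then any estimator has error at least $\Delta/2$ with probability at least $\frac13$ under some component of one of them.

First take two laws with the reference covariate distribution, link $Q_0$, and $\theta_0$ equal to 0 or $(c_1n^{-1/2},0,\ldots,0)'$. Their $\chi^2$-divergence is at most $Cc_1^2/n$ for a labelled subject and 0 for an unlabelled subject. For small $c_1$, this gives a lower bound of order $n^{-1/2}$, which proves part (a) when $N>p^2$.

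If $N\leqslant p^2$, then $p\geqslant n^{1/2}$ and $N\leqslant n^2$. Lemma 3 applies with $t_0=0$ and
$$
\Delta=\lambda\zeta=\frac{c_0(p-1)}{4\{nN\log(n)\}^{1/2}} .
$$
Taking the larger of the two lower bounds proves part (a).

For part (b), consider the mixture of the laws $P_{0h}$. Under it, the interval contains $\Delta$ with probability at least 0.95. By lemma 3, it contains 0 with probability at least $0.95-C/n$. Its length is therefore at least $\Delta$ with probability at least 0.8 under the mixture, and hence under some $P_{0h}$. ∎

### A.3. Proof of theorem 3

Take $\Delta=0$ in the construction above. Then $\chi=0$, and $(X,A)$ has the same distribution under all the laws. The unlabelled subjects carry no information, so lemma 3 with $N=n$ gives the same conclusion for every $N$. All the laws belong to $\mathcal P_0$.

For the threshold, take $t_0=\pi/2$. Then $Q_0(0)=0$, whereas $Q_1(0)=\lambda/4$ and $0<\dot Q_1\leqslant1$. The two thresholds differ by at least $\lambda/4$.

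For the value, take $t_0=0$, so that both links vanish at 0. Under every law in the two mixtures, $T$ is $N(0,1+\delta^2)$. Let $F$ be the product of its density and $\dot Q_0$. Integrating by parts twice shows that the two optimal values differ by
$$
\frac\lambda2\int_0^\infty F(t)\sin(t/\lambda)\,\mathrm dt=\frac{\lambda^2}2F(0)+O(\lambda^3)\geqslant c\lambda^2 .
$$
Since $\lambda^2\asymp p/\{n\log(n)\}$, both bounds follow from the fact stated after lemma 3. ∎
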